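\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Pick}{\mathsf{Pick}}

\title{Linear-Time Adaptive Submodular Maximization\\ in an Optimal Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of an adaptive monotone and adaptive submodular function of $n$ items. Under a cardinality constraint $k$, Tang (2020) obtained the ratio $1-1/\e-\epsilon$ with $O(n\log\frac1\epsilon)$ function evaluations and $k$ rounds of observation. We obtain the same ratio with the same evaluation bound in $O(\epsilon^{-2}\log\frac{n}{k\epsilon})$ rounds, and with $O(n/\epsilon)$ evaluations in $O(\epsilon^{-1}\log\frac{n}{k\epsilon})$ rounds. For fixed $\epsilon$, the best earlier bound was $O(\log n\log k)$ rounds. We prove that our dependence on $n$ and $k$ is optimal even for policies with unlimited computation, and that the second bound is also optimal in $\epsilon$ when $k$ and $n/k$ are not too small. Under a partition matroid constraint, we obtain the ratio $0.511$ with $O(n)$ evaluations and $O(\log n)$ rounds. The earlier linear-time ratio was below $0.194$ and needed a stronger assumption on the objective.
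\end{abstract}

\section{Introduction}
Many selection problems in active learning, sensing and influence maximization have a submodular objective. When the objective is deterministic and monotone, the greedy algorithm chooses $k$ out of $n$ items within a factor $1-1/\e$ of the optimum \citep{nwf}. \citet{lazier} showed that searching a random sample in each step gives $1-1/\e-\epsilon$ with $O(n\log\frac1\epsilon)$ function evaluations. Following \citet{bs}, later work reached this ratio with linearly many evaluations arranged in $O(\log n)$ parallel rounds, for fixed $\epsilon$ \citep{fmz,cdk}.

In the adaptive setting of \citet{gk}, each item has a random state that is seen only after the item has been irrevocably selected. Their greedy policy has ratio $1-1/\e$ under a cardinality constraint, and ratio $1/2$ under a matroid constraint \citep{gkm}. \citet{tang} gave two policies with $O(n\log\frac1\epsilon)$ evaluations; see also \citet{tang2}. The first has ratio $1-1/\e-\epsilon$ under a cardinality constraint. The second has ratio $\frac{1-1/\e-\epsilon}{4-2/\e-2\epsilon}<0.194$ under a partition matroid constraint, if the objective has a stronger property called fully adaptive submodularity.

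All these policies wait for the state of one item before they choose the next. When an observation is an experiment or a request for a label, the waiting can cost far more than the computation, so one would like to select items in batches \citep{ck}. To our knowledge, the best result against the fully sequential optimum is due to \citet{ekm}. For fixed $\epsilon$ they obtain $1-1/\e-\epsilon$ in $O(\log n\log k)$ rounds of observation, and they show that no constant ratio is possible in $o(\log n)$ rounds. This leaves two questions: how many rounds are needed, and can that number be reached in linear time? We answer both.
\begin{itemize}
\item The guarantee of Tang's first policy, ratio $1-1/\e-\epsilon$ with $O(n\log\frac1\epsilon)$ evaluations, is attainable in $O(\epsilon^{-2}\log\frac n{k\epsilon})$ rounds. With $O(n/\epsilon)$ evaluations, $O(\epsilon^{-1}\log\frac n{k\epsilon})$ rounds suffice (Theorem~\ref{thm:main}).
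\item For fixed $\epsilon<1-1/\e$, the optimal number of rounds is $\Theta(\min\{k,\log\frac{2n}k\})$. It is $\Theta(\epsilon^{-1}\log\frac nk)$ for all small $\epsilon$ with $n/k\ge\epsilon^{-8}$ and $k\ge\epsilon^{-2}\ln\frac nk$. The lower bounds allow unlimited computation (Theorem~\ref{thm:lower}).
\item Under a partition matroid constraint, the ratio $0.511$ is attainable with $O(n)$ evaluations in $O(\log n)$ rounds, without fully adaptive submodularity (Theorem~\ref{thm:part}). This also exceeds the guarantee of \citet{gkm}.
\end{itemize}

Our policies keep the random samples of \citet{lazier} and \citet{tang} and change how an item is taken from a sample. In the $t$-th round of a phase, we pick an item with probability proportional to the $(t-1)$-th power of its marginal utility. The product of the gains over a phase then telescopes, however the marginal utilities decrease in the meantime.

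\emph{Remark:} \citet{tang} pointed out that parallel algorithms which try several guesses of the optimal value do not transfer to the adaptive setting, since the selections made under a wrong guess cannot be undone. Our rule is invariant under scaling and needs no guess. Several other ideas that we use come from earlier work. Telescoping products of this kind are familiar from portfolio selection \citep{cover}, and the update \eqref{eq:share} is the fixed-share rule of \citet{hw}. Hidden groups of geometrically varying size come from the lower bound of \citet{ekm}. In deterministic problems, random order was shown to beat $1/2$ by \citet{kmz} and \citet{bffg}. Section~\ref{sec:part} follows the former in tracking how the contributions of optimal items decay, and the latter in using a second run on the late arrivals. \citet{btw} combine these two ideas to obtain $(5-2\sqrt3)/3\approx0.512$ for online welfare with second-order supermodular valuations. What Section~\ref{sec:part} adds is an argument that handles an adaptive optimum, sampled candidates and batches.

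\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$.

\subsection{Items and States}
The ground set $E$ has $n$ items, and $\mathcal O$ is a finite set of states. A \emph{realization} is a map $\phi:E\to\mathcal O$. The true realization $\Phi$ is drawn from a known prior, under which states may be correlated. A \emph{partial realization} $\psi$ assigns states to a subset $\dom(\psi)$ of $E$. We view it as a set of item--state pairs, and write $\Phi\sim\psi$ if $\Phi$ agrees with it. Only partial realizations of positive probability are considered. The utility function is $f:2^E\times\mathcal O^E\to\mathbb R_{\ge0}$.

\subsection{Policies and Problem Formulation}
A \emph{policy} $\pi$ selects items in a sequence of steps. Each step may depend on the states seen so far and on a random seed independent of $\Phi$. Selecting an item a second time has no effect. If $E(\pi,\Phi)$ is the selected set, the expected utility of $\pi$ is
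\[f_{avg}(\pi)=\E[f(E(\pi,\Phi),\Phi)].\]
Let $\pi^{opt}$ be a best feasible policy, and let $\OPT=f_{avg}(\pi^{opt})$. We may take $\pi^{opt}$ to be deterministic and to repeat no item.

\begin{definition}[Rounds]
A policy \emph{uses $R$ rounds} if it selects its items in at most $R$ batches, each determined by the seed and the states of the earlier batches.
\end{definition}
The benchmark $\pi^{opt}$ may use any number of rounds.

\begin{definition}[Concatenation]
The policy $\pi@\sigma$ executes $\pi$ and then executes $\sigma$ as though nothing had been observed. The two policies may share their seed.
\end{definition}

\subsection{Adaptive Submodularity and Monotonicity}
The marginal utility of an item $e$ given $\psi$ is
\[\Delta(e\mid\psi)=\E[f(\dom(\psi)\cup\{e\},\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi].\]
It is zero if $e\in\dom(\psi)$. As in \citet{tang}, computing one such number is one \emph{function evaluation}, and time is measured in evaluations.

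\begin{definition}[\citealp{gk}]
The function $f$ is \emph{adaptive monotone} if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is \emph{adaptive submodular} if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

We assume both properties throughout, so the last inequality holds for every $e$. Suppose that a policy $\sigma$ selects $y_1,y_2,\dots$, and let $\chi_l$ be the partial realization of its first $l$ steps. For $\psi$ with $\Phi\sim\psi$, the \emph{weight of step $l$ at $\psi$} is
\[w_l(\psi)=\Delta(y_l\mid\psi\cup\chi_{l-1}).\]

\begin{lemma}\label{lem:weights}
Weights are nonnegative, do not increase when $\psi$ grows, and satisfy $w_l(\psi)\le\Delta(y_l\mid\psi)$. If $\psi$ is the final partial realization of a policy $\pi$, then
\[\E\sum_l w_l(\psi)=f_{avg}(\pi@\sigma)-f_{avg}(\pi)\qquad\text{and}\qquad f_{avg}(\pi@\sigma)\ge f_{avg}(\sigma).\]
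\end{lemma}
\begin{proof}
The first sentence follows from the definitions. Fix the seed. The policy $\pi@\sigma$ reaches a given history exactly when $\Phi$ agrees with the states in that history. So the conditional expected gain of step $l$ of $\sigma$ is $w_l(\psi)$, and summing gives the identity. In particular, appending a policy never lowers the expected utility. The inequality follows because $\pi@\sigma$ and $\sigma@\pi$ select the same set.
\end{proof}

\section{Batched Stochastic Greedy Policy}\label{sec:card}
In this section a policy is feasible if it always selects at most $k$ items, where $1\le k\le n$.

Let $C=(C_1,\dots,C_s)$ be a list of items, possibly with repetitions, and let $u$ be a probability vector on $[s]$. For an integer $t\ge1$, the rule $\Pick(C,u,\psi,t)$ returns the entry $C_a$ with probability proportional to
\[u(a)\,\Delta(C_a\mid\psi)^{\,t-1}.\]
Here $0^0=1$, and the position $a$ is drawn from $u$ if all these numbers vanish.

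The \emph{Batched Stochastic Greedy} policy $\pi^{bsg}$ (Algorithm~\ref{alg:bsg}) has $K$ phases. Each phase has $T$ rounds, and each round makes $m$ independent picks. Let $\psi_j$ be the partial realization at the end of phase $j$. Given $\epsilon\in(0,1)$, put
\[\delta=\frac\epsilon5,\qquad s=\Big\lceil\frac nk\ln\frac1\delta\Big\rceil,\qquad m=\Big\lfloor\frac{\delta k}T\Big\rfloor,\qquad K=\Big\lfloor\frac k{mT}\Big\rfloor .\]
The policy has two versions. They differ in $T$ and in the vector $u_j^C$ used for a list $C$ in phase $j$.
\begin{enumerate}
\item[(a)] \emph{Without memory:} $T=\lceil\delta^{-1}\ln s\rceil$, and every $u_j^C$ is uniform.
\item[(b)] \emph{With memory:} $T=\lceil3\ln(s/\delta)\rceil$, the vector $u_1^C$ is uniform, and
\begin{equation}\label{eq:share}
u_{j+1}^C(a)=(1-\delta)\frac{u_j^C(a)\,\Delta(C_a\mid\psi_j)^T}{\sum_{a'}u_j^C(a')\,\Delta(C_{a'}\mid\psi_j)^T}+\frac\delta s .
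\end{equation}
If the denominator is zero, then $u_{j+1}^C=u_j^C$. At the start of phase $j+1$, this version stores $\Delta(e\mid\psi_j)$ for all $e\in E$. It can then compute \eqref{eq:share} for any list without further evaluations.
\end{enumerate}
If $m=0$, then $k<T/\delta$, and $\pi^{bsg}$ instead runs the policy of \citet[Theorem~1]{tang}. That policy has ratio $1-1/\e-\epsilon$, makes $O(n\log\frac1\epsilon)$ evaluations, and uses $k$ rounds.

\begin{algorithm}[ht]
\caption{Batched Stochastic Greedy $\pi^{bsg}$}\label{alg:bsg}
\begin{algorithmic}[1]
\STATE $\psi\leftarrow\emptyset$
\FOR{$j=1,\dots,K$}
\FOR{$t=1,\dots,T$}
\FOR{$l=1,\dots,m$, independently}
\STATE draw a list $C$ of $s$ independent uniform items of $E$
\STATE $e_l\leftarrow\Pick(C,u_j^C,\psi,t)$
\ENDFOR
\STATE select $e_1,\dots,e_m$ as one batch and add their states to $\psi$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

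All evaluations of a round are made at the partial realization already observed, and they can be made in parallel. The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $f$ be adaptive monotone and adaptive submodular. Both versions of $\pi^{bsg}$ are feasible, use at most $k$ rounds, and satisfy $f_{avg}(\pi^{bsg})\ge(1-1/\e-\epsilon)\OPT$. On every run,
\begin{enumerate}
\item[(a)] the version without memory uses $O(n\log\frac1\epsilon)$ evaluations and $O(\epsilon^{-2}\log\frac n{k\epsilon})$ rounds;
\item[(b)] the version with memory uses $O(n/\epsilon)$ evaluations and $O(\epsilon^{-1}\log\frac n{k\epsilon})$ rounds.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
The case $m=0$ is immediate, so let $m\ge1$. We begin with the resources. Put $h=mT/k$. Then $\delta/2\le h\le\delta$ and $K=\lfloor1/h\rfloor\le2/\delta$. The policy makes $mTK\le k$ picks in $KT\le2T/\delta$ rounds. The lists cost at most $ks\le n\ln\frac1\delta+k$ evaluations, and version (b) makes at most $Kn$ more. This gives the stated bounds.

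For the ratio we need two lemmas about a fixed list. The first charges each pick only the marginal utility that remains after its round has ended.

\begin{lemma}\label{lem:power}
Fix $C$, $u$ and partial realizations $\chi_0\subseteq\dots\subseteq\chi_T$. Let $g_t$ be the expectation of $\Delta(e\mid\chi_t)$ over $e=\Pick(C,u,\chi_{t-1},t)$. Then
\[\frac1T\sum_{t=1}^Tg_t\ \ge\ \Big(\sum_{a}u(a)\,\Delta(C_a\mid\chi_T)^T\Big)^{1/T}.\]
If $u$ is uniform and $T\ge\delta^{-1}\ln s$, the right side is at least $(1-\delta)\max_a\Delta(C_a\mid\chi_T)$.
\end{lemma}
\begin{proof}
Write $x_t(a)=\Delta(C_a\mid\chi_t)$, which is nonincreasing in $t$. Let $Z_t=\sum_au(a)x_t(a)^t$, so that $Z_0=1$. We may assume $Z_T>0$, and then every $Z_t$ is positive. Now
\[g_t=\frac{\sum_au(a)\,x_{t-1}(a)^{t-1}x_t(a)}{Z_{t-1}}\ge\frac{Z_t}{Z_{t-1}}.\]
Hence $\prod_tg_t\ge Z_T$, and the inequality of arithmetic and geometric means gives the first claim. The second holds because $s^{-1/T}\ge\e^{-\delta}\ge1-\delta$.
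\end{proof}

For a run of the policy and a list $C$, define
\[\gamma_j=\Big(\sum_au_j^C(a)\,\Delta(C_a\mid\psi_j)^T\Big)^{1/T}.\]
The second lemma compares these numbers with any single entry of the list.

\begin{lemma}\label{lem:track}
Fix a run, a list $C$ and a position $a$, and let $z_j=\Delta(C_a\mid\psi_j)$. If $1=\alpha_1\le\dots\le\alpha_K\le3$, then in both versions
\[\sum_{j=1}^K\alpha_j\gamma_j\ge(1-\delta)\sum_{j=2}^K\alpha_jz_j.\]
\end{lemma}
\begin{proof}
In version (a), Lemma~\ref{lem:power} gives $\gamma_j\ge(1-\delta)z_j$ for every $j$.

In version (b), put $\ell_j=\frac1T\ln(1/u_j^C(a))$ for $j\in[K+1]$. Since $\delta/s\le u_j^C(a)\le1$, we have $0\le\ell_j\le1/3$. By \eqref{eq:share},
\[\gamma_j^T\,u_{j+1}^C(a)\ge(1-\delta)\,u_j^C(a)\,z_j^T.\]
This also holds when $\gamma_j=0$, since then $z_j=0$. Taking $T$-th roots,
\begin{equation}\label{eq:root}
\gamma_j\ge(1-\delta)\,z_j\,\e^{\ell_{j+1}-\ell_j}\ge(1-\delta)\,z_j\,(1+\ell_{j+1}-\ell_j).
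\end{equation}
The $z_j$ are nonincreasing, so $\alpha_jz_j-\alpha_{j-1}z_{j-1}\le(\alpha_j-\alpha_{j-1})z_1$. Summation by parts gives
\begin{align*}
\sum_{j=1}^K\alpha_jz_j(\ell_{j+1}-\ell_j)
&=\alpha_Kz_K\ell_{K+1}-z_1\ell_1-\sum_{j=2}^K(\alpha_jz_j-\alpha_{j-1}z_{j-1})\ell_j\\
&\ge-\frac{z_1}3-\frac{(\alpha_K-1)z_1}3\ \ge\ -z_1 .
\end{align*}
Multiplying \eqref{eq:root} by $\alpha_j$ and summing over $j$ proves the lemma.
\end{proof}

We return to the theorem. Let $G_j$ be the expected utility after phase $j$, with $G_0=\E f(\emptyset,\Phi)$, and let $r_j=\OPT-G_j$. For the analysis only, draw one more list $C$ of $s$ uniform items, independent of $\Phi$ and of the run. From now on $\gamma_j$ refers to this list.

Consider round $t$ of phase $j$. Let $\chi$ and $\chi'$ be the partial realizations at its start and end, and let $\mu$ be the distribution of one pick given the earlier rounds. Add the picks one at a time, and let $\chi^l$ be $\chi$ together with the states of the first $l$ picks. The list and coins of pick $l$ are independent of $\Phi$ and of all earlier picks. So its expected gain is
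\[\E\,\Delta(e_l\mid\chi^{l-1})=\E\sum_{e\in E}\mu(e)\Delta(e\mid\chi^{l-1})\ge\E\sum_{e\in E}\mu(e)\Delta(e\mid\chi').\]
Given $\Phi$ and the whole run, the item $\Pick(C,u_j^C,\chi,t)$ also has distribution $\mu$. Thus the last expression equals $\E g_t$, where $g_t$ is defined as in Lemma~\ref{lem:power} from $C$, $u_j^C$ and the partial realizations between the rounds of phase $j$. Summing over the picks of the phase,
\begin{equation}\label{eq:gain}
r_{j-1}-r_j\ge mT\,\E\gamma_j=hk\,\E\gamma_j .
\end{equation}

Next, pad $E(\pi^{opt},\Phi)$ by a fixed rule to a set $S^*$ of exactly $k$ items. Let $o$ be the first entry of $C$ that lies in $S^*$, and put $z_j=\Delta(o\mid\psi_j)$. If there is no such entry, put $z_j=0$. Given $\Phi$ and the run, $o$ exists with probability $1-(1-k/n)^s\ge1-\delta$, and it is then uniform on $S^*$. By Lemma~\ref{lem:weights} with $\sigma=\pi^{opt}$,
\begin{equation}\label{eq:opt}
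\E z_j\ge\frac{1-\delta}k\,\E\sum_{e\in S^*}\Delta(e\mid\psi_j)\ge\frac{1-\delta}k\,r_j .
\end{equation}

Let $x=(1-\delta)^2h$. Take $\alpha_1=1$ and $\alpha_j=(1+x)^{j-2}$ for $j\ge2$, so that $\alpha_K\le\e^{Kh}<3$. Lemma~\ref{lem:track} holds for every run and every position, so it applies to $o$. Together with \eqref{eq:gain} and \eqref{eq:opt}, it gives
\[x\sum_{j=2}^K\alpha_jr_j\ \le\ \sum_{j=1}^K\alpha_j(r_{j-1}-r_j)\ =\ r_0+x\sum_{j=2}^K\alpha_jr_j-\alpha_{K+1}r_K .\]
Hence $r_K\le(1+x)^{-(K-1)}\OPT$. Since $(K-1)h\ge1-2\delta$ and $x\le\delta$,
\[(K-1)\ln(1+x)\ge(K-1)x(1-x)\ge(1-2\delta)(1-\delta)^3\ge1-\epsilon .\]
Therefore $r_K\le\e^{-1+\epsilon}\OPT\le(1/\e+\epsilon)\OPT$. \qed

\section{Lower Bounds on the Number of Rounds}\label{sec:lower}
We keep the cardinality constraint. The policies in this section know $f$ and the prior, and may compute without limit.

\begin{theorem}\label{thm:lower}
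Let $L=\ln(n/k)$, and let $R$ be a positive integer. In each case below there is an adaptive monotone and adaptive submodular instance, with $n$ items and cardinality constraint $k$, on which every feasible policy $\pi$ that uses $R$ rounds obeys the stated bound.
\begin{enumerate}
\item[(a)] If $\alpha>0$ and $R\le c\min\{k,L\}$, where $c>0$ depends only on $\alpha$, then $f_{avg}(\pi)<\alpha\,\OPT$.
\item[(b)] If $0<\epsilon\le1/125$, $n/k\ge\epsilon^{-8}$, $k\ge L/\epsilon^2$ and $R\le L/(2000\epsilon)$, then $f_{avg}(\pi)<(1-1/\e-\epsilon)\OPT$.
\end{enumerate}
\end{theorem}

The instance hides a set of valuable items behind a chain of $R+1$ pointers. A sequential policy follows the chain at little cost. A policy with $R$ rounds must rely on the other items, which give about $1-1/\e$ at best. It falls short of that value because items in the same batch are often redundant.

\medskip\noindent\emph{Proof.}
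Put $\zeta=(k/n)^{1/8}$. In case (b), and in case (a) for small $c$, we have $\zeta\le1/2$ and $R+1\le k$. Let
\[\theta=\zeta^{2/k},\qquad\kappa=1-\theta,\qquad q=\lfloor\zeta k\rfloor,\qquad\lambda=\frac{\kappa k}{2R},\qquad\eta=\frac{R+1}k+2\zeta+8R\zeta^8 .\]
Since $\kappa=1-\e^{-L/(4k)}\ge\frac12\min\{1,L/(4k)\}$,
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{\min\{k,L\}}{16R}.
\end{equation}

\emph{Items and states.} Set aside one item $c_0$ and $R$ layers of $\lfloor n/(4R)\rfloor$ items each. For $i\in[R]$, draw $c_i$ uniformly from layer $i$. The remaining items, at least $n/2$ of them, are \emph{ordinary}. Each ordinary item gets label $j\in[2k]$ with probability $\kappa\theta^{j-1}$, and is a \emph{star} with the remaining probability $\theta^{2k}=\zeta^4$. All these draws are independent.

We hide the set of stars by secret sharing \citep{shamir}. Identify the items with distinct nonzero elements of the field $\mathbb F$ of size $2^n$, and encode the set of stars as an element $X\in\mathbb F$. Let $P$ be a uniform polynomial of degree at most $q$ with $P(0)=X$. Independently, let $y_0,\dots,y_R\in\mathbb F$ be uniform subject to $\sum_iy_i=X$. The states are as follows.
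\begin{itemize}
\item An item with label $j$ shows $j$ and the set of all items with label $j$.
\item A star $e$ shows that it is a star, and shows $P(e)$.
\item The item $c_i$ shows $y_i$ and, if $i<R$, the name of $c_{i+1}$. All other items show a blank.
\end{itemize}

\emph{Utility.} If $S$ contains $\rho$ distinct labels and $\nu$ stars under $\phi$, let
\[f(S,\phi)=1-\Big(1-\frac1k\Big)^{\rho}\omega(\nu),\qquad\omega(\nu)=\Big(1-\frac1k\Big)^{\min\{\nu,q\}}\Big(1-\frac{(\nu-q)^+}k\Big)^+ .\]
Adding an item with a new label gains $(1-1/k)^\rho\omega(\nu)/k$. Adding a new star gains $(1-1/k)^\rho(\omega(\nu)-\omega(\nu+1))$. Any other item gains nothing. Both expressions are nonnegative and nonincreasing in $\rho$ and $\nu$, so $f(\cdot,\phi)$ is monotone and submodular.

The states of $S$ determine $\rho$, $\nu$ and the items that carry an old label. If $\nu\le q$, the two gains above are equal. If $\nu>q$, the states of $S$ determine $P$ and hence all stars. In either case the states of $S$ determine the gain of every item, so $\Delta(e\mid\psi)$ equals the realized gain. Thus $f$ is adaptive monotone and adaptive submodular.

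\emph{The optimum.} The number of stars is binomial with mean $M\ge k/(2\zeta^4)\ge2k$. By Chebyshev's inequality it is below $k$ with probability at most $4/M\le8\zeta^4\le\zeta$. A sequential policy can select $c_0,\dots,c_R$, compute $X$, and then select $\nu=k-R-1$ stars if there are that many. In that event its utility is at least $(\nu-q)/k$. Hence
\begin{equation}\label{eq:optlow}
\OPT\ge1-\frac{R+1}k-2\zeta\ge1-\eta .
\end{equation}

\emph{Policies with $R$ rounds.} We may assume that $\pi$ is deterministic and repeats no item. Extend it arbitrarily to impossible observations, keeping the limits $k$ and $R$. Call a run \emph{lucky} if it selects more than $q$ stars, or if in some round $t$ it selects an item $c_i$ with $i\ge t$.

We compare the real experiment with a \emph{blind} one. There, all values $P(e)$ and $y_i$ are replaced by independent uniform elements of $\mathbb F$, and in round $t$ every item of layers $t,\dots,R$ shows a blank. A run that is not lucky sees at most $q$ values of $P$ and does not see $y_R$. Given the labels, the stars and the items $c_i$, the field elements that it sees are independent and uniform in the real experiment too. So each such run has the same conditional probability in both experiments. As $f\le1$,
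\begin{equation}\label{eq:blind}
f_{avg}(\pi)\le\E\big[1-(1-1/k)^{\rho+\nu}\big]+\Pr[\text{lucky}],
\end{equation}
where the right side refers to the blind experiment and its final set. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:blind}
In the blind experiment, $\E\nu\le\zeta^2k$ and $\E\rho\le R+k\ln(1+\lambda)/\lambda$.
\end{lemma}

Markov's inequality gives $\Pr[\nu>q]\le\zeta$. In the blind experiment, batch $t$ is independent of $c_t,\dots,c_R$. So the second kind of luck has probability at most $k/\lfloor n/(4R)\rfloor\le8R\zeta^8$. For integers $0\le y\le k$ we have $\e^{-y/k}-(1-1/k)^y\le y/(2k^2)\le1/k$. The function $1-\e^{-y}$ is increasing, concave and $1$-Lipschitz on $y\ge0$. Hence \eqref{eq:blind}, Jensen's inequality and Lemma~\ref{lem:blind} give
\begin{equation}\label{eq:alglow}
f_{avg}(\pi)\le1-(1+\lambda)^{-1/\lambda}+\eta .
\end{equation}
The right side decreases in $\lambda$.

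\emph{Case (a).} Here $k,L\ge1/c$, and $\lambda\ge1/(16c)$ by \eqref{eq:lambda}. Also $\eta\le2c+2\e^{-1/(8c)}+8cL\e^{-L}$. As $c\to0$, the bound \eqref{eq:alglow} tends to $0$ and the bound \eqref{eq:optlow} tends to $1$, uniformly in $n$, $k$ and $R$.

\emph{Case (b).} Here $\zeta\le\epsilon$ and $L\le8/\zeta$, so $\eta\le\epsilon/1000+2\epsilon+\epsilon/30\le3\epsilon$. By \eqref{eq:lambda}, $\lambda\ge\lambda_0:=125\epsilon$. Since $\lambda_0\le1$, we have $\ln(1+\lambda_0)/\lambda_0\le1-\lambda_0/6$. Therefore
\[f_{avg}(\pi)\le1-\frac1\e-\frac{125\epsilon}{6\e}+3\epsilon<1-\frac1\e-4\epsilon\le\Big(1-\frac1\e-\epsilon\Big)(1-3\epsilon),\]
and \eqref{eq:optlow} completes the proof. \qed

\section{Generalized Batched Stochastic Greedy Policy}\label{sec:part}
We turn to a partition matroid constraint. We are given disjoint sets $B_1,\dots,B_b\subseteq E$ and integers $d_i$, and a feasible policy selects at most $d_i$ items of $B_i$. We may assume that the $B_i$ cover $E$ and that $1\le d_i\le|B_i|$.

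\subsection{Design of the Policy}
Put $K=3000$ and $\delta=1/K$; we have not tried to make the constants small. Let $s_i=\lceil K|B_i|/d_i\rceil$ and $T=\lceil K\ln\max_is_i\rceil$. The policy $\pi^{gbsg}$ (Algorithm~\ref{alg:gbsg}) creates $d_i$ \emph{slots} for each $B_i$. Each slot makes one pick, with its own coins, in a uniformly random round.

\begin{algorithm}[ht]
\caption{Generalized Batched Stochastic Greedy $\pi^{gbsg}$}\label{alg:gbsg}
\begin{algorithmic}[1]
\FOR{each $i\in[b]$ and each slot $v$ of $B_i$, independently}
\STATE draw a list $C^v$ of $s_i$ independent uniform items of $B_i$
\STATE draw $(\tau_v,t_v)$ uniformly from $[K]\times[T]$
\ENDFOR
\STATE $\psi\leftarrow\emptyset$
\FOR{$j=1,\dots,K$}
\FOR{$t=1,\dots,T$}
\STATE $e_v\leftarrow\Pick(C^v,\text{uniform},\psi,t)$ for every slot $v$ with $(\tau_v,t_v)=(j,t)$
\STATE select these items as one batch and add their states to $\psi$
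\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
Let $\pi_j$ be the policy stopped after phase $j$, let $\psi_j$ be its final partial realization, and let $G_j=f_{avg}(\pi_j)$. For $1\le j<K$ define
\[A_j=\frac{K(G_j-G_{j-1})}{1-\delta},\qquad\Lambda_j=\sum_{i=1}^j\frac{A_i}{K-i},\]
and put $\Lambda_0=0$. Let $M_v(\psi)$ be the largest marginal utility at $\psi$ of an entry of $C^v$. We first compare the gain of a phase with what the waiting slots can still offer.

\begin{lemma}\label{lem:wait}
For $1\le j<K$, we have $\E\sum_{v:\tau_v>j}M_v(\psi_j)\le(1-j/K)A_j$.
\end{lemma}
\begin{proof}
Fix a slot $v$, and consider the run with $v$ deleted and all other random choices unchanged. Let $\psi_j^{-v}$ be its partial realization after phase $j$. Define $g_1,\dots,g_T$ as in Lemma~\ref{lem:power} from $C^v$ and phase $j$ of this run.

Suppose that $(\tau_v,t_v)=(j,t)$. The two runs agree before that round, and the other slots make the same picks in it. Add the picks of the round in a fixed order of the slots. By adaptive submodularity, the conditional expected gain of $v$ is at least $\E g_t$. Summing over $t$ and $v$ and applying Lemma~\ref{lem:power},
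\[G_j-G_{j-1}\ge\frac{1-\delta}K\sum_v\E M_v(\psi_j^{-v}).\]
The event $\tau_v>j$ has probability $1-j/K$, is independent of $M_v(\psi_j^{-v})$, and implies $\psi_j=\psi_j^{-v}$. The lemma follows.
\end{proof}

Next we attach the optimal items to slots. The proof is in the Appendix.

\begin{lemma}\label{lem:attach}
There is a rule, depending only on $\Phi$ and the lists, that attaches some steps of $\pi^{opt}$ to distinct slots whose lists contain their items. Given $\Phi$, each step is unattached with probability at most $\delta$.
\end{lemma}

Let $j_1=2K/5$, $j_2=3K/5$ and $j_3=11K/15$. For the analysis, define a policy $\hat\pi$ that runs $j_2$ phases of Algorithm~\ref{alg:gbsg} on the slots with $\tau_v>j_1$. It uses the same lists, fresh coins, and fresh times drawn uniformly from $[j_2]\times[T]$. We use two reference policies,
\[\sigma=\pi^{opt}\qquad\text{and}\qquad\sigma'=\hat\pi@\pi^{opt}.\]
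In both, the steps of $\pi^{opt}$ are attached as in Lemma~\ref{lem:attach}. A step of $\hat\pi$ is attached to the slot that made it.

For $0\le j<K$, define $\beta_j$ so that $(1-j/K)\beta_j$ is the expected total weight at $\psi_j$ of the steps of $\sigma$ attached to slots with $\tau_v>j$. For $j_1\le j<K$, define $\beta'_j$ in the same way from $\sigma'$.

\begin{lemma}\label{lem:system}
These quantities have the following properties.
\begin{enumerate}
\item[(i)] $\beta_0\ge(1-\delta)(\OPT-G_0)$.
\item[(ii)] $\beta_j\le A_j$ for $1\le j<K$, and $\beta'_j\le2A_j$ for $j_1\le j<K$.
\item[(iii)] The sequences $\beta_j+\Lambda_j$ and $\beta'_j+\Lambda_j$ are nondecreasing.
\item[(iv)] $\frac35\beta'_{j_1}\ge\beta_0-\frac1K\sum_{j\le j_1}A_j-\frac25\beta_{j_2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The weights of $\sigma$ at $\emptyset$ depend only on $\Phi$, and their expected sum is $\OPT-G_0$. Apply Lemma~\ref{lem:attach}.

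(ii) A step attached to $v$ has weight at most $M_v(\psi_j)$. A slot has at most one step of $\sigma$ and at most two steps of $\sigma'$. Apply Lemma~\ref{lem:wait}.

(iii) Take $1\le j<K$ for $\sigma$, or $j_1<j<K$ for $\sigma'$. Condition on $\Phi$, the lists, the first $j-1$ phases and the reference run. This fixes the weights at $\psi_{j-1}$, and the phase of each waiting slot is still uniform on $\{j,\dots,K\}$. For $\sigma'$, this holds because $\hat\pi$ depends on the original times only through the set $\{v:\tau_v>j_1\}$. The rest of the argument is the same for both references, so we give it for $\sigma$.

The steps attached to slots with $\tau_v>j$ have expected total weight $(1-j/K)\beta_{j-1}$ at $\psi_{j-1}$. No weight increases from $\psi_{j-1}$ to $\psi_j$, so their loss is at most the loss of all steps. By Lemma~\ref{lem:weights},
\[(1-j/K)(\beta_{j-1}-\beta_j)\le\big(f_{avg}(\pi_{j-1}@\sigma)-G_{j-1}\big)-\big(f_{avg}(\pi_j@\sigma)-G_j\big)\le G_j-G_{j-1}.\]
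Hence $\beta_{j-1}-\beta_j\le A_j/(K-j)=\Lambda_j-\Lambda_{j-1}$.

(iv) By Lemma~\ref{lem:weights}, the expected total weight of $\sigma'$ at $\psi_{j_1}$ is at least $\OPT-G_{j_1}$. Two kinds of steps are not counted in $\frac35\beta'_{j_1}$, and both belong to $\pi^{opt}$. The unattached steps have expected total weight at most $\OPT-G_0-\beta_0$, which is their weight in $\sigma$ at $\emptyset$. The other steps are attached to slots with $\tau_v\le j_1$, which are the slots that $\hat\pi$ does not use. Their weights are at most their weights in $\sigma$ at the final partial realization of $\hat\pi$.

Each slot takes part in $\hat\pi$ independently with probability $3/5$, at a uniform time. So, given $\Phi$ and the lists, the run of $\hat\pi$ and its set of unused slots have the same joint law as the run of $\pi_{j_2}$ and the set $\{v:\tau_v>j_2\}$. The second kind of step therefore has expected total weight at most $\frac25\beta_{j_2}$. Subtract both amounts, and use $G_{j_1}-G_0\le\frac1K\sum_{j\le j_1}A_j$.
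\end{proof}

We can now prove the guarantee for partition matroids.

\begin{theorem}\label{thm:part}
Let $f$ be adaptive monotone and adaptive submodular. The policy $\pi^{gbsg}$ is feasible and satisfies $f_{avg}(\pi^{gbsg})\ge0.511\,\OPT$. It uses $O(n)$ evaluations and $O(\log(2\max_i|B_i|/d_i))$ rounds.
\end{theorem}
\begin{proof}
Each slot makes one pick from its own set $B_i$. There are at most $\sum_id_is_i\le(K+1)n$ evaluations and $KT$ rounds.

If $\beta_0=0$, then $G_0=\OPT$ by Lemma~\ref{lem:system}(i) and we are done. Otherwise scale $f$ so that $\beta_0=1$. Since $A_j=(K-j)(\Lambda_j-\Lambda_{j-1})$, for $j<K$ we have
\begin{equation}\label{eq:abel}
\sum_{i\le j}A_i=\sum_{i<j}\Lambda_i+(K-j)\Lambda_j .
\end{equation}
Fix $i<K$ and let $H=\beta_i+\Lambda_i$. For $i<j<K$, Lemma~\ref{lem:system}(ii) and (iii) give $H\le A_j+\Lambda_j$, which rearranges to
\[\frac{H-\Lambda_j}{K-j}\le\frac{H-\Lambda_{j-1}}{K-j+1}.\]
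Thus $H-\Lambda_j\le\beta_i(K-j)/(K-i)$. Taking $i=0$, and then $i=j_2$ and $j=j_3$, we obtain
\begin{equation}\label{eq:two}
\Lambda_j\ge\frac jK\quad(0\le j<K),\qquad\qquad\Lambda_{j_3}\ge\Lambda_{j_2}+\frac{\beta_{j_2}}3\ge\frac35+\frac{\beta_{j_2}}3 .
\end{equation}

Let $y=\frac1K\sum_{j<j_1}(\Lambda_j-j/K)\ge0$ and $Q=\beta'_{j_1}+\Lambda_{j_1}$. Then $\frac1K\sum_{j<j_1}\Lambda_j\le\frac2{25}+y$. By Lemma~\ref{lem:system}(iv) and \eqref{eq:abel}, $\frac35Q\ge\frac{23}{25}-y-\frac25\beta_{j_2}$. Combining this with \eqref{eq:two} cancels $\beta_{j_2}$:
\begin{equation}\label{eq:Q}
Q+2\Lambda_{j_3}\ge\frac{41}{15}-\frac53y .
\end{equation}

For $j_3<j<K$, Lemma~\ref{lem:system}(ii) and (iii) give $2A_j+\Lambda_j\ge Q$. By \eqref{eq:abel}, the sum of $A_j$ over this range equals the sum of $\Lambda_j-\Lambda_{j_3}$. Hence
\[3\sum_{j_3<j<K}\Lambda_j\ge(K-1-j_3)(Q+2\Lambda_{j_3}).\]
Use this and \eqref{eq:Q} for $j>j_3$, and use \eqref{eq:two} and the definition of $y$ for $j\le j_3$. Then
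\[\frac1K\sum_{j<K}A_j=\frac1K\sum_{j<K}\Lambda_j\ge\frac12\Big(\frac{11}{15}\Big)^2+y+\frac13\Big(\frac4{15}-\frac1K\Big)\Big(\frac{41}{15}-\frac53y\Big)\ge\frac{691}{1350}-\frac1K .\]
The definition of $A_j$ and Lemma~\ref{lem:system}(i) now give
\[G_K-G_0\ge(1-\delta)^2\Big(\frac{691}{1350}-\frac1K\Big)(\OPT-G_0)\ge0.511\,(\OPT-G_0).\]
Since $G_0\ge0$, the theorem follows.
\end{proof}

\section{Conclusion}
Under a cardinality constraint, a linear number of evaluations is enough to reach the ratio $1-1/\e-\epsilon$ in an optimal number of rounds. The same selection rule gives a ratio above $1/2$ under a partition matroid constraint. We do not know whether a single policy can combine $O(n\log\frac1\epsilon)$ evaluations with $O(\epsilon^{-1}\log\frac n{k\epsilon})$ rounds, and we do not claim that the constant $0.511$ is optimal.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:blind}]
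Condition on the history before a round, and let $V$ be the set of labels found so far, so $|V|\le k$. Call an ordinary item \emph{fresh} if it has been neither selected nor listed in a state. Only a fresh item can be a new star or carry a new label. The fresh items are independent, each with its original distribution conditioned on avoiding $V$. The event of avoiding $V$ has probability at least $\theta^k=\zeta^2$. So a fresh item is a star with probability at most $\zeta^2$, and $\E\nu\le\zeta^2k$.

For $j\in[2k]\setminus V$, let $p_j$ be the conditional probability of label $j$. Let $\bar p_j$ be the conditional probability of being a star or having a label at least $j$. Before conditioning, the ratio of these two probabilities is $\kappa$, so $p_j\ge\kappa\bar p_j$. The intervals $(\bar p_j-p_j,\bar p_j]$ are disjoint subsets of $[0,1]$. The $(l+1)$-th fresh item of the batch therefore has a label different from those of the first $l$ with probability
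\[\sum_{j\notin V}p_j(1-p_j)^l\le\sum_{j\notin V}p_j\,\e^{-\kappa l\bar p_j}\le\int_0^1\e^{-\kappa ly}\,dy\le\frac1{1+\kappa l/2}.\]
The last step uses $\e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. Summing over $l$, a batch of size $m_t$ finds at most $1+\frac2\kappa\ln(1+\kappa m_t/2)$ new labels in expectation. On every run $\sum_{t\le R}m_t\le k$. By concavity,
\[\E\rho\le R+\frac{2R}\kappa\ln\Big(1+\frac{\kappa k}{2R}\Big)=R+k\,\frac{\ln(1+\lambda)}\lambda .\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attach}]
Fix $\Phi$ and $i$. Pad $E(\pi^{opt},\Phi)\cap B_i$ by a fixed rule to a set $S\subseteq B_i$ of size $d_i$. Go through the slots of $B_i$ in a fixed order. Attach to each slot the first entry of its list that is a still unattached item of $S$, if there is one. When $l$ slots remain, counting the current one, at least $l$ items of $S$ are unattached. So the current slot receives nothing with probability at most $(1-l/|B_i|)^{s_i}\le\e^{-Kl/d_i}$.

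The number of items left unattached equals the number of slots that receive nothing. Its expectation is at most $\sum_{l\ge1}\e^{-Kl/d_i}\le d_i/K$. The procedure treats the items of $S$ symmetrically, so each is unattached with probability at most $1/K=\delta$.
\end{proof}

\end{document}
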